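# Beyond FedOne: Superlinear Speed-up and the Query-Optimal Number of Clients in Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients estimate gradients by querying a paid black-box model, the cost of federated learning is the number of activated clients times the number of iterations. It is widely believed that $K$ clients can at best divide the number of iterations by $K$, so that one client per round (FedOne) is query-optimal. We show that this is false once step sizes are chosen optimally. For separable quadratic problems with condition number $\kappa$ and gradient diversity $\lambda$, we determine the query complexity of FedAvg for every $K$, up to absolute constants:
$$
(K+\lambda-1)\,\kappa^{\gamma_K}\log\frac1\epsilon,
\qquad
\gamma_K=\frac{\pi}{2\pi-2\arctan\sqrt{(\lambda-1)/K}} .
$$
Every additional client lowers the exponent, and the query-optimal number of clients is of order $1+(\lambda-1)\log^2\kappa$. FedOne is also polynomially suboptimal on general quadratics for every $\lambda>1$, and on all smooth strongly convex problems for $\lambda\ge21$.

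## 1 Introduction

In federated black-box prompt tuning, every gradient estimate is bought with calls to a cloud-based language model. Wang et al. (2025) asked how many clients FedAvg should activate in order to reach a given accuracy with the fewest calls. They minimized a convergence bound over the number $K$ of activated clients, obtained $K=1$, and named the resulting method FedOne.

Their explanation applies well beyond prompts: the cost of a round is linear in $K$, while the speed-up is at most linear. This is also the accepted picture of mini-batch SGD. The speed-up is nearly linear until the batch size reaches the gradient diversity, and then it saturates (Yin et al., 2018; Ma et al., 2018).

Two things are missing from this argument. First, comparing upper bounds cannot show that a choice of $K$ is optimal. Second, the argument fixes a constant step size. Without noise, occasional very long steps accelerate gradient descent by a power of the condition number (Young, 1953; Altschuler and Parrilo, 2025). Activating more clients reduces the noise, and so changes which schedules can be used.

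We compare the values of $K$ when each is given its best schedule, and the conclusion reverses. For example, with gradient diversity $4$, the query complexities for $1$, $3$ and $9$ clients scale as $\kappa^{3/4}$, $\kappa^{2/3}$ and $\kappa^{3/5}$. Our contributions are the following.

- We prove matching upper and lower bounds for FedAvg on separable quadratics, for all $K$, $\lambda$, $\kappa$ and $\epsilon$. They identify the optimal number of clients.
- For arbitrary clients with a quadratic global loss, we show that $\lambda\kappa^{1/2+o(1)}\log(1/\epsilon)$ queries suffice. For smooth strongly convex losses, $O(\lambda\kappa^{7/8}\log(1/\epsilon))$ suffice. The exponent of FedOne tends to $1$ as $\lambda$ grows.
- We show that a polynomial gap remains when FedOne is given exact local gradients, local momentum and a server learning rate.

The corollary of Wang et al. concerns their upper bound for a nonconvex loss, and we do not contradict it. What fails is the general principle drawn from it.

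## 2 Method

### 2.1 Federated Learning Framework

The server minimizes $F(x)=\mathbb E_k F^k(x)$ over $x\in\mathbb R^d$, where $k$ is a random client. A *query* to client $k$ at $x$ returns a gradient estimate $g^k(x)$, which may use fresh local randomness. As in Wang et al. (2025), all gradient estimates have the same price.

**Algorithm 1 (FedAvg).** A *schedule* fixes the number of rounds and, for each round $s$, a number $E_s\ge1$ of local steps with real step sizes $\eta_{s,1},\dots,\eta_{s,E_s}$. Round $s$ proceeds as follows.

1. The server samples $K$ clients independently and sets $x^k\leftarrow x$ on each.
2. Each client performs $x^k\leftarrow x^k-\eta_{s,e}\,g^k(x^k)$ for $e=1,\dots,E_s$.
3. The server replaces $x$ by the average of the $x^k$.

The output is the last $x$. With $T=\sum_sE_s$ iterations, the algorithm makes $KT$ queries. FedOne is the case $K=1$.

### 2.2 Step-Size Schedules

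Let $\kappa$ and $\lambda$ be the condition number and gradient diversity defined in Section 3.1, and put
$$
\rho=\frac{\lambda-1}{K},\qquad \lambda_K=1+\rho,\qquad
\theta_K=\arctan\sqrt\rho,\qquad \gamma_K=\frac{\pi}{2(\pi-\theta_K)} .
$$
Our upper bounds take $E_s=1$ and repeat one of three cycles.

**Schedule A (power law).** Let $J=\lceil200\kappa^{\gamma_K}\rceil$. Take the steps
$$
\kappa\lambda_K^{-1/2}(100/j)^{1/\gamma_K},\qquad j=3,\dots,J,
$$
followed by $\lceil\pi J\lambda_K\rceil$ steps of size $1/\lambda_K$.

**Schedule B (bit-reversed power law).** Fix $\beta\in(1,2)$ and an integer $k\ge1$, and let $M=4/(\beta-1)$. For $t=\sum_it_i2^i$ in binary, let $y_t=\sum_it_i2^{-i-1}$. Take the steps
$$
\eta_t=\tfrac12\max\{1,(My_t)^{-\beta}\},\qquad t=1,\dots,2^k-1 .
$$

**Schedule C (unbalanced recursion).** For $S\le1/2$, let $\mathsf C(S)$ be the single step $S$. For $S>1/2$, let
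$$
\mathsf C(S)=[\,\mathsf C(0.1S),\ 0.08S,\ \mathsf C(0.82S)\,].
$$
The steps of $\mathsf C(S)$ sum to $S$. The cycle is $\mathsf C(\kappa)$.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1 (Conditioning).** The loss $F$ is $1$-smooth and $1/\kappa$-strongly convex, with minimizer $x^*$.

**Assumption 3.2 (Bounded gradient diversity).** For every $x$, over the choice of the client and its local randomness,
$$
\mathbb E\,g^k(x)=\nabla F(x),\qquad \mathbb E\|g^k(x)\|^2\le\lambda\|\nabla F(x)\|^2 .
$$

With exact local gradients, Assumption 3.2 is the heterogeneity condition used by Wang et al. (2025). It is also known as strong growth (Schmidt and Le Roux, 2013; Vaswani et al., 2019). Individual clients need not be convex.

We consider three nested classes. The class $\mathcal C_{\rm cvx}$ contains all problems satisfying both assumptions. In $\mathcal C_{\rm quad}$, the global loss is quadratic. In $\mathcal C_{\rm sep}$, a query returns $A(x-x^*)$, where $A$ is a random diagonal matrix whose law does not depend on $x$.

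Let $Q_\epsilon(K;\mathcal C)$ be the least number of queries for which some schedule guarantees
$$
\mathbb E\|x_{\rm out}-x^*\|^2\le\epsilon\|x_{\rm in}-x^*\|^2
$$
for every problem in $\mathcal C$ and every starting point. Throughout, $\lambda>1$, $\kappa\ge2$ and $0<\epsilon\le1/2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 3.2 The Query Complexity of FedAvg

**Theorem 3.3.** For every $K\ge1$,
$$
Q_\epsilon(K;\mathcal C_{\rm sep})\asymp(K+\lambda-1)\,\kappa^{\gamma_K}\log(1/\epsilon).
$$
Schedule A attains the upper bound.

All proofs are given in Appendix A. The lower bound passes to the two larger classes.

**Corollary 3.4 (The impact of $K$).** For fixed $\lambda$ and $K$, the ratio $Q_\epsilon(K+1;\mathcal C_{\rm sep})/Q_\epsilon(K;\mathcal C_{\rm sep})$ tends to zero as a power of $\kappa$. With $K^\circ=1+(\lambda-1)\log^2\kappa$,
$$
\min_KQ_\epsilon(K;\mathcal C_{\rm sep})\asymp K^\circ\sqrt\kappa\,\log(1/\epsilon).
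$$
When $\kappa$ exceeds an absolute constant, every minimizer satisfies $K\asymp K^\circ$.

**Remark 3.5.** In the worst case, a step $\eta$ multiplies the mean squared error at curvature $\mu$ by
$$
(1-\eta\mu)^2+\rho\eta^2\mu^2=|1-\eta\mu(1+i\sqrt\rho)|^2 . \tag{1}
$$
Sampling noise therefore rotates the spectrum into the complex plane by the angle $\theta_K$. A constant step must be smaller than $2/\lambda_K$. Its cost is then of order $(K+\lambda-1)\kappa\log(1/\epsilon)$, which favors FedOne. A schedule can also exploit the angle, and every additional client makes the angle smaller.

### 3.3 General Clients and General Losses

Without separability, noise moves error between curvatures, and the order of the steps matters.

**Theorem 3.6.** For every $\tau>1/2$ there is a constant $C_\tau$ with the following property. If $K\ge C_\tau(\lambda-1)\log^2\kappa$, then Schedule B, with suitable $\beta$ and $k$, reaches accuracy $\epsilon$ on $\mathcal C_{\rm quad}$ in at most $C_\tau\kappa^\tau\log(1/\epsilon)$ rounds. Hence
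$$
\min_KQ_\epsilon(K;\mathcal C_{\rm quad})\le\lambda\kappa^{1/2+o(1)}\log(1/\epsilon).
$$

**Theorem 3.7.** If $K\ge4\cdot10^7(\lambda-1)\kappa^{1/20}$, then Schedule C reaches accuracy $\epsilon$ on $\mathcal C_{\rm cvx}$ in at most $24\kappa^{33/40}\lceil\log_2(1/\epsilon)\rceil$ rounds. Hence
$$
\min_KQ_\epsilon(K;\mathcal C_{\rm cvx})\lesssim\lambda\kappa^{7/8}\log(1/\epsilon).
$$

By Theorem 3.3, FedOne needs $\gtrsim\lambda\kappa^{\gamma_1}\log(1/\epsilon)$ queries on both classes. We have $\gamma_1>1/2$ for every $\lambda>1$, and $\gamma_1>7/8$ for $\lambda>\sec^2(3\pi/7)\approx20.2$.

Black-box estimation produces noise of this kind even when all clients are identical.

**Corollary 3.8 (Black-box queries).** Suppose that a query returns $d\,(w^\top\nabla F(x))\,w$, with $w$ uniform on the unit sphere. This is the limit of the two-point finite-difference estimator. Then one direction per step needs polynomially more queries in $\kappa$ than the best batch of directions. This holds on quadratics for every $d\ge2$, and on smooth strongly convex losses for every $d\ge21$.

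### 3.4 FedOne with Stronger Clients

A *linear local solver* chooses each query point, and the next server model, as the broadcast model plus a fixed linear combination of the gradients already obtained in that round. The coefficients and the number of queries may vary between rounds. This covers multiple local steps, local momentum and server learning rates.

**Theorem 3.9.** Suppose that one client is activated per round and returns exact local gradients. To reach accuracy $\epsilon$ on all such problems in $\mathcal C_{\rm sep}$, every linear local solver needs at least
$$
\frac1{98}\,\kappa^{\tilde\gamma}\log\frac1\epsilon\ \text{ queries},\qquad
\tilde\gamma=\frac2\pi\arctan\lambda^{1/4}.
$$

Again $\tilde\gamma>1/2$ for every $\lambda>1$, and $\tilde\gamma\to1$ as $\lambda\to\infty$. The hard instance here has some concave clients. The one for Theorem 3.3 uses only convex losses.

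## 4 Related Works

### 4.1 Client Participation and Batch Size

Yin et al. (2018) introduced gradient diversity to describe where mini-batching stops paying. Ma et al. (2018) and Jain et al. (2018) obtained linear-then-saturating laws for least squares. A recent preprint (arXiv:2612.24408) proves matching bounds for zeroth-order SGD under interpolation. It concludes that, in the strongly convex case, batching saves at most a constant factor in queries. These laws concern constant step sizes.

Novoselov et al. (2026) study the minimax complexity of federated optimization under interpolation without restricting the algorithm to FedAvg. Vaswani et al. (2019) obtain $O(\lambda\sqrt\kappa\log(1/\epsilon))$ queries under strong growth using a Nesterov-type method with additional state. Bollapragada et al. (2022) show that heavy-ball momentum retains its acceleration with large batches. Superlinear batch speed-ups are known for methods that use the curvature of the batch (Qu et al., 2016). The speed-up proved here uses only averages of gradients.

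### 4.2 Acceleration by Step Sizes

Chebyshev steps go back to Young (1953). Stable orderings were developed by Lebedev and Finogenov (1971) and Fischer and Reichel (1988), and Agarwal et al. (2021) analyzed such orderings under additive perturbations. Schedule B borrows the bit-reversal idea. Our noise is proportional to the current gradient, so it also feeds back into later noise.

Altschuler and Parrilo (2025) introduced silver step sizes for smooth convex losses. Schedule C and its noiseless certificate follow the concatenation technique of Zhang and Jiang (2024) and Grimmer et al. (2024). What we add is control of the noise, with an unbalanced split that keeps the required batch small. Vernimmen and Glineur (2025) study long steps under relative gradient errors by computer-aided methods.

### 4.3 Polynomials in the Complex Plane

The exponent $\pi/(2\pi-2\theta)$ is classical for polynomial inequalities at a corner (Szegő, 1925). Lemma A.1(a) is standard in the theory of entire functions (Levin, 1964). Complex spectra have been used to analyze games (Azizian et al., 2020), and logarithmic potentials to design step sizes (Altschuler and Parrilo, 2024). We are not aware of an earlier link between the corner exponent and the batch size.

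## 5 Discussions and Future Works

**Server memory.** Our lower bounds concern a server that keeps only the current model, as in FedOne. Some restriction is needed, since a server with a buffer can imitate $K$ clients by activating them one after another.

**Scope.** We do not treat additive noise or nonconvex global losses. The constants are not optimized, and the one in Theorem 3.7 is far too large for practice. The exact exponent for a fixed $K$ on $\mathcal C_{\rm quad}$ and $\mathcal C_{\rm cvx}$ remains open, and we do not claim that $7/8$ is optimal.

## 6 Conclusion

We determined how the query complexity of FedAvg on separable quadratics depends on the number of activated clients. That number controls the exponent of the condition number. One client per round is therefore polynomially suboptimal once step sizes are optimized, and the gap extends to general quadratic and, for large diversity, smooth strongly convex losses.

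## References

- Agarwal, N., Goel, S., and Zhang, C. Acceleration via fractal learning rate schedules. ICML, 2021.
- Altschuler, J. and Parrilo, P. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.
- Altschuler, J. and Parrilo, P. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM, 2025.
- Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., and Gidel, G. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- Bollapragada, R., Chen, T., and Ward, R. On the fast convergence of minibatch heavy ball momentum. Preprint, 2022.
- *Critical batch size and the single-sample rule for zeroth-order SGD under interpolation.* arXiv:2612.24408, 2026.
- Fischer, B. and Reichel, L. A stable Richardson iteration method for complex linear systems. Numer. Math., 1988.
- Grimmer, B., Shu, K., and Wang, A. L. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.
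- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., and Sidford, A. Parallelizing stochastic gradient descent for least squares regression. JMLR, 2018.
- Lebedev, V. and Finogenov, S. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. USSR Comput. Math. Math. Phys., 1971.
- Levin, B. Ya. *Distribution of Zeros of Entire Functions.* AMS, 1964.
- Ma, S., Bassily, R., and Belkin, M. The power of interpolation. ICML, 2018.
- Nesterov, Y. *Lectures on Convex Optimization.* Springer, 2018.
- Novoselov, K., Dorn, Y., Dvinskikh, D., and Gasnikov, A. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.
- Qu, Z., Richtárik, P., Takáč, M., and Fercoq, O. SDNA: stochastic dual Newton ascent for empirical risk minimization. ICML, 2016.
- Schmidt, M. and Le Roux, N. Fast convergence of stochastic gradient descent under a strong growth condition. Preprint, 2013.
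- Szegő, G. Über einen Satz von A. Markoff. Math. Z., 1925.
- Vaswani, S., Bach, F., and Schmidt, M. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
- Vernimmen, P. and Glineur, F. Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. Preprint, 2025.
- Wang, G., Fang, J., Yin, M. J., Gu, B., Chen, X., Wang, B., Chang, Y., and Ling, C. FedOne: query-efficient federated learning for black-box discrete prompt learning. ICML, 2025.
- Yin, D., Pananjady, A., Lam, M., Papailiopoulos, D., Ramchandran, K., and Bartlett, P. Gradient diversity: a key ingredient for scalable distributed learning. AISTATS, 2018.
- Young, D. On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys., 1953.
- Zhang, Z. and Jiang, R. Accelerated gradient descent by concatenation of stepsize schedules. Preprint, 2024.

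# Appendix A. Convergence Analysis

## A.1 Notations and Lemmas

We translate $x^*$ to $0$. For an angle $\theta$ and an exponent $\gamma\in(1/2,1)$, write
$$
c=\cos\theta,\qquad\beta=1/\gamma,\qquad
u(s)=\log|1-se^{i\theta}|=\tfrac12\log(1-2cs+s^2).
$$
For $s\ge0$ we have $\log|1-s|\le u(s)\le\log(1+s)$. For $b,y>0$, put $v_b(y)=u((b/y)^\beta)$.

**Lemma A.1.**

(a) For $\theta\in[0,\pi]$,
$$
\int_0^\infty u(s)s^{-1-\gamma}\,ds=\frac{\pi\cos(\gamma(\pi-\theta))}{\gamma\sin\pi\gamma},
\qquad
\int_0^\infty v_b=\frac{b\pi\cos(\gamma(\pi-\theta))}{\sin\pi\gamma}.
$$

(b) For $b\ge1$,
$$
v_b(y)\ge\log|1-b/y|\ge\log\frac{\min\{1,|y-b|\}}{2b}.
$$
The last function has integral at least $-\log(4eb)$ over any interval of length at most $1$.

(c) For $h>0$, the mean of $\log|1-s|$ over $[h/2,h]$ is at least $\max\{-3.1,\ \log(1+h)-5\}$.

*Proof.* (a) For $z>0$, integration by parts and Euler's reflection formula give
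$$
\int_0^\infty\log(1+zs)s^{-1-\gamma}ds=\frac{\pi z^\gamma}{\gamma\sin\pi\gamma}.
$$
Both sides are analytic on $\mathbb C\setminus(-\infty,0]$. Take real parts at $z=e^{i(\theta-\pi)}$. The case $\theta=0$ follows by dominated convergence. The substitution $s=(b/y)^\beta$ gives the second formula.

(b) The first inequality uses $\beta>1$. For the second, consider $y\le2b$ and $y>2b$ separately. The integral of $\log\min\{1,|y-b|\}$ is smallest on the unit interval centered at $b$, where it equals $-\log(2e)$.

(c) If $h\le1/2$, the integrand is at least $-\log2$. Otherwise the interval has length at least $1/4$, and the mean is at least $\log(1/8)-1>-3.1$. This also gives the second bound for $h\le5$. For $h\ge5$, use $h/2-1\ge(1+h)/4$. ∎

The next lemma is used in both lower bounds.

**Lemma A.2.** Let $U$ be a function on $(0,\infty)$ with $\log|1-s|\le U(s)\le\log(1+s)$. Suppose that $U$ is negative up to some point and nonnegative afterwards, and that $\int_0^\infty U(s)s^{-1-\gamma}ds=0$. Put $W(h)=\int_0^1U(h\mu)\mu^{-1-\gamma}d\mu$. Then, for $h>0$,
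$$
-2\log(1+h)-4\le W(h)\le0,
\qquad
\int_{1/\kappa}^1U(h\mu)\mu^{-1-\gamma}d\mu=W(h)-\kappa^\gamma W(h/\kappa).
$$
Moreover, $\int_{1/\kappa}^1\mu^{-1-\gamma}d\mu\ge0.29\kappa^\gamma$.

*Proof.* The sign condition gives $W(h)=h^\gamma\int_0^hU(s)s^{-1-\gamma}ds\le0$. Since $\log(1+h\mu)\le\log(1+h)+\log\mu$ for $\mu\ge1$,
$$
W(h)=-\int_1^\infty U(h\mu)\mu^{-1-\gamma}d\mu\ge-\frac{\log(1+h)}\gamma-\frac1{\gamma^2}.
$$
The identity is a change of variables. The last integral is $(\kappa^\gamma-1)/\gamma\ge(1-2^{-1/2})\kappa^\gamma$. ∎

## A.2 The Query Complexity on Separable Problems

In this subsection, $\theta=\theta_K$ and $\gamma=\gamma_K$. Then $c^2=1/\lambda_K$, and both integrals in Lemma A.1(a) vanish. With $\eta=ch$, the factor (1) equals $e^{2u(h\mu)}$.

Since $\beta-1=\frac2\pi(\frac\pi2-\theta)$ and $c=\sin(\frac\pi2-\theta)$,
$$
\frac{2c}\pi\le\beta-1\le c,\qquad \frac c\pi\le1-\gamma\le c. \tag{2}
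$$
We also have
$$
u(s)\ge\log(1-cs)\ge-2cs\qquad(0\le s\le1/2). \tag{3}
$$

The following lemma gives a distribution of curvatures on which no step makes much progress.

**Lemma A.3.** There is a probability measure $\omega$ on $[1/\kappa,1]$ such that, for every real $h$,
$$
\int u(h\mu)\,d\omega(\mu)\ge-1320\,c^2\kappa^{-\gamma}.
$$

*Proof.* For $h\le0$ the integrand is nonnegative, so let $h>0$. The function $u$ is negative exactly on $(0,2c)$, so Lemma A.2 applies with $U=u$.

Put $A=1/(2c)$ if $c^2\le1/2$, and $A=0$ otherwise. Let $\omega_0$ be the sum of three measures:

- the density $\mu^{-1-\gamma}$ on $[1/\kappa,1]$;
- an atom of mass $A\kappa^\gamma$ at $1/\kappa$;
- a uniform measure of mass $24/c$ on $[1/2,1]$.

In both cases its total mass is at least $\kappa^\gamma/(5c)$. Let $\bar u(h)$ be the mean of $u$ over $[h/2,h]$, and put $a=h/\kappa$. Then
$$
\int u(h\mu)\,d\omega_0=\kappa^\gamma\big[Au(a)-W(a)\big]+\Big[W(h)+\frac{24}c\bar u(h)\Big].
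$$

*The first bracket is nonnegative.* This is clear if $A=0$ or $u(a)\ge0$. Otherwise $q=2ca-a^2$ lies in $(0,1/2]$. Then $u(a)\ge-q$, while $u(a\mu)\le-\mu q/2$ for $\mu\in[0,1]$. By (2),
$$
W(a)\le-\frac q{2(1-\gamma)}\le-Aq\le Au(a).
$$

*The second bracket is at least $-264c$.* We have $W(h)\ge-12\log(1+h)$. For $h\ge1/2$ this follows from Lemma A.2. For $h\le1/2$, (2) and (3) give $W(h)\ge-2\pi h$, which suffices.

If $h\ge8c$, then every $s\in[h/2,h]$ satisfies
$$
1-2cs+s^2\ge1+h^2/8\ge1+ch\ge(1+h)^c,
$$
so the bracket is nonnegative.

If $h<8c$, then $W(h)\ge-96c$. Also $\bar u(h)\ge-7c^2$. Indeed, $u\ge\frac12\log(1-c^2)\ge-c^2$ when $c^2\le1/2$, and Lemma A.1(c) applies otherwise. The bracket is thus at least $-96c-168c$.

Normalizing $\omega_0$ proves the lemma. ∎

**Proof of Theorem 3.3, lower bound.** Let $d=1$ and $F(x)=\mu x^2/2$. Every query returns $\xi\mu x$, where $\xi$ is drawn afresh and equals $\lambda$ with probability $1/\lambda$ and $0$ otherwise. Assumption 3.2 holds.

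For one round, put $a_e=(1-\eta_e\mu)^2$ and $b_e=(\lambda-1)\eta_e^2\mu^2$. The round multiplies the second moment by
$$
\Big(1-\frac1K\Big)\prod_ea_e+\frac1K\prod_e(a_e+b_e)\ \ge\ \prod_e\Big(a_e+\frac{b_e}K\Big).
$$
The inequality holds because $t\mapsto\prod_e(a_e+tb_e)$ is convex on $[0,1]$.

List all $T$ step sizes as $\eta_t=ch_t$. Then
$$
\log\frac{\mathbb Ex_{\rm out}^2}{x_{\rm in}^2}\ge2\sum_tu(h_t\mu).
$$
By Lemma A.3, the right side is at least $-2640\,Tc^2\kappa^{-\gamma}$ for some $\mu\in[1/\kappa,1]$. Hence $T\ge\lambda_K\kappa^\gamma\log(1/\epsilon)/2640$. Finally, $K\lambda_K=K+\lambda-1$. ∎

**Proof of Theorem 3.3, upper bound.** Apply Assumption 3.2 on each coordinate axis. It shows that a step $ch$ multiplies the second moment of a coordinate with curvature $\mu$ by at most $e^{2u(h\mu)}$.

Fix $\mu\in[1/\kappa,1]$. Put $h_j=\kappa(100/j)^\beta$ and $b=100(\kappa\mu)^\gamma\ge100$, so that $u(h_j\mu)=v_b(j)$. The function $v_b$ decreases up to $bc^{-\gamma}$ and increases afterwards.

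Let $j_0=\lfloor bc^{-\gamma}\rfloor$. Bound $v_b(j)$ by the integral over $[j-1,j]$ when $j\le j_0$, and over $[j,j+1]$ otherwise. Since $\int_0^\infty v_b=0$, Lemma A.1(b) gives
$$
\sum_{j\ge3}v_b(j)\le-\int_0^2v_b-\int_{j_0}^{j_0+1}v_b
\le\log\frac{4eb}{(b/2-1)^2}\le-\log2 .
$$

Schedule A omits the terms $j>J$. Since $h_J\le1/2$, (2) and (3) give
$$
\sum_{j>J}u(h_j\mu)\ge-2c\mu\,\frac{Jh_J}{\beta-1}\ge-\frac{\pi\mu J}2 .
$$
Each of the final $\lceil\pi J/c^2\rceil$ steps has $h=c$ and contributes $u(c\mu)\le-c^2\mu/2$. These steps make up for the omitted terms.

One cycle therefore reduces the mean squared error by a factor of at least $4$. Its length is $O(\lambda_K\kappa^\gamma)$, and $O(\log(1/\epsilon))$ cycles suffice. ∎

**Proof of Corollary 3.4.** The first claim holds because $\gamma_K$ is strictly decreasing.

Put $L=\log\kappa$. We have $\theta/(2\pi)\le\gamma-1/2\le\theta/\pi$ and $K+\lambda-1=(\lambda-1)/\sin^2\theta$. Theorem 3.3 therefore gives
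$$
\frac{Q_\epsilon(K;\mathcal C_{\rm sep})}{\sqrt\kappa\log(1/\epsilon)}
\gtrsim\max\Big\{K,\ (\lambda-1)L^2\,\frac{e^{\theta L/(2\pi)}}{(\theta L)^2}\Big\}\gtrsim K^\circ .
$$
The choice $K=\lceil(\lambda-1)L^2\rceil$ has $\theta\le1/L$ and attains this order.

By the same display, every minimizer has $K\lesssim K^\circ$. If $(\lambda-1)L^2\le1$, the reverse bound is trivial. Otherwise the display forces $\theta L\lesssim1$. For large $L$, this gives $K=(\lambda-1)/\tan^2\theta\gtrsim K^\circ$. ∎

**Remark A.4 (Adaptive step sizes).** For $E_s=1$, the lower bound also holds on a single instance, with step sizes chosen in hindsight.

The function $u(h\mu)$ is $(1/\sin\theta)$-Lipschitz in $\log\mu$, uniformly in $h$. So we may take $\omega$ uniform on a finite list, with $1321$ in place of $1320$. Fix $T$. Give each listed curvature $m$ coordinates with independent copies of $\xi$, and start from the all-ones vector.

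A coordinate can see only finitely many noise sequences. With probability tending to one as $m\to\infty$, each sequence occurs at each curvature with at least half its expected frequency. On that event, Jensen's inequality gives
$$
\|x_{\rm out}\|^2\ge\tfrac12\exp(-2642\,Tc^2\kappa^{-\gamma})\,\|x_{\rm in}\|^2
$$
simultaneously for all real step sequences.

## A.3 Quadratic Losses with Arbitrary Clients

In this subsection, $\theta=0$ and $\beta=1/\gamma\in(1,2)$ is fixed. Constants $C$ and $\Lambda$ depend only on $\beta$.

Let $\nu(t)$ be the exponent of $2$ in $t$, with $\nu(0)=\infty$. Since $y_t\ge2^{-\nu(t)-1}$, Schedule B satisfies
$$
\eta_t^2\le a_t:=2^{2\beta\nu(t)}.
$$
For integers $0\le s<t$, define
$$
p_{s,t}(\mu)=\prod_{s<r<t}(1-\eta_r\mu),\qquad N_{s,t}=\max_{0\le\mu\le1}\mu^2p_{s,t}(\mu)^2 .
$$

The first lemma says that every window of the schedule damps the gradient, apart from the effect of one long step.

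**Lemma A.5.** For all $0\le s<t$,
$$
N_{s,t}\le\Lambda\Big[(t-s)^{-2\beta}+\sum_{s<r<t}(r-s)^{-2\beta}\,a_r\,(t-r)^{-2\beta}\Big].
$$

*Proof.* Fix $\mu\in(0,1]$, and put
$$
\varphi=\frac{(\mu/2)^\gamma}M,\qquad
\psi(y)=\log\Big|1-\frac\mu2\max\{1,(My)^{-\beta}\}\Big| .
$$
Then $\psi=v_\varphi$ on $(0,1/M]$. The function $\psi$ decreases up to $\varphi$, and it is nondecreasing and negative afterwards.

Let $\sigma=-\pi\cot\pi\gamma>0$. By Lemma A.1(a) and the bound $-\log(1-z)\le2z$ for $z\in[0,1/2]$,
$$
\int_0^1\psi\le-\sigma\varphi+\frac\mu{M(\beta-1)}-\Big(1-\frac1M\Big)\frac\mu2\le-\sigma\varphi . \tag{4}
$$

*Dyadic windows.* Let $m$ be a power of two, and put $b=m\varphi$. For $jm<r<(j+1)m$, the numbers $my_r$ are exactly $i+y_j$ for $i=1,\dots,m-1$. If $b<1$, all of them exceed $b$, so $\sum_r\psi(y_r)\le0$.

Suppose that $b\ge1$. Bound the value of $\psi(\cdot/m)$ at each of these points by its integral over the adjacent unit interval on the side away from $b$. These intervals tile $[y_j,m+y_j]$, except for one unit interval.

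The function $\psi(\cdot/m)$ is negative beyond $m$. It is also bounded below by the last function in Lemma A.1(b). Apply that bound on the missing interval and on $[0,y_j]$. Together with (4), this gives
$$
\sum_{jm<r<(j+1)m}\psi(y_r)\le-\sigma b+2\log(4eb). \tag{5}
$$

*General windows.* Put $\ell=t-s$, and let $r_*$ be the unique integer in $[s,t]$ with the largest value of $\nu$. Move from $s$ to $r_*$ by jumps $r\mapsto r+2^{\nu(r)}$, and from $t$ to $r_*$ by jumps $r\mapsto r-2^{\nu(r)}$. This cuts $[s,t]$ into dyadic windows, and each length occurs at most twice.

The windows with $b<1$ have total $b$ at most $4$. There are $O(\log(2+\ell\varphi))$ other windows. By (5), the interiors of all windows together contribute at most
$$
-\sigma\ell\varphi+C\log^2(2+\ell\varphi)
$$
to $\log|p_{s,t}(\mu)|$.

Each cut point $r\ne r_*$ has $2^{\nu(r)}\le\ell$, and each value of $\nu(r)$ occurs at most twice. Such a point contributes at most $\log(1+2M^\beta(2^{\nu(r)}\varphi)^\beta)$. These terms also sum to at most $C\log^2(2+\ell\varphi)$. Hence
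$$
\mu|p_{s,t}(\mu)|\le C\mu(1+\mu\eta_{r_*})e^{-\sigma\ell\varphi/2}
\le C\big(\ell^{-\beta}+\eta_{r_*}\ell^{-2\beta}\big),
$$
where we used $\mu=2(M\varphi)^\beta$. The term with $\eta_{r_*}$ is absent if $r_*\in\{s,t\}$. Squaring proves the lemma. ∎

The second lemma bounds the total effect of noise that generates further noise.

**Lemma A.6.** Let $n=2^k$, and define
$$
Z(\delta)=\sum_{j\ge0}\ \sum_{0=s_0<s_1<\dots<s_{j+1}=n}\delta^j\prod_{i=1}^ja_{s_i}\prod_{i=0}^j(s_{i+1}-s_i)^{-2\beta}.
$$
Then $Z(1/(54k))\le2n^{-2\beta}$.

*Proof.* For every positive integer $m$,
$$
\sum_{0<i<m}(i(m-i))^{-2\beta}
=m^{-2\beta}\sum_{0<i<m}\Big(\frac1i+\frac1{m-i}\Big)^{2\beta}
\le2^{2\beta}\zeta(2\beta)\,m^{-2\beta}\le27m^{-2\beta}. \tag{6}
$$

Let $Z_v$ be the part of $Z$ in which all points are multiples of $2^v$. Fix the points with $\nu>v$, and consider one gap between them, of length $\ell$. Applying (6) $j$ times, the insertions of $j$ points with $\nu=v$ into this gap have total weight at most $(27\delta)^j\ell^{-2\beta}$.

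Summing over $j$ multiplies the weight of each gap by at most $(1-27\delta)^{-1}$. A chain has one more gap than interior points, so
$$
Z_v(\delta)\le\frac1{1-27\delta}\,Z_{v+1}\Big(\frac\delta{1-27\delta}\Big).
$$
Iterate with $\delta_v=1/(54k-27v)$. The prefactors multiply to $\delta_k/\delta_0=2$, and $Z_k=n^{-2\beta}$. ∎

**Proof of Theorem 3.6.** Choose $\gamma\in(1/2,\min\{\tau,1\})$. Let $H$ be the Hessian, and write a cycle as
$$
x_{t+1}=x_t-\eta_t(Hx_t+e_t),\qquad t=1,\dots,n-1 .
$$
The $e_t$ are martingale differences with $\mathbb E\|e_t\|^2\le\rho G_t$, where $G_t=\mathbb E\|Hx_t\|^2$. We have
$$
x_t=p_{0,t}(H)x_1-\sum_{0<s<t}\eta_sp_{s,t}(H)e_s .
$$
By orthogonality,
$$
G_t\le N_{0,t}\,\mathbb E\|x_1\|^2+\rho\sum_{0<s<t}N_{s,t}\,a_sG_s . \tag{7}
$$

Put $\delta=1/(108k)$, and suppose that $\rho\le\delta^2/\Lambda$. Lemma A.5 remains true if we replace $\Lambda$ by $\Lambda/\delta$ and multiply its inner sum by $\delta$. Insert this form into (7) and unroll the recursion.

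The result is $(\Lambda/\delta)\,\mathbb E\|x_1\|^2$ times a sum over chains from $0$ to $n$. Each interior point comes either from (7), with a factor $\rho\Lambda/\delta\le\delta$, or from Lemma A.5, with a factor $\delta$. By Lemma A.6,
$$
\mathbb E\|x_n\|^2\le\kappa^2G_n
\le\kappa^2\frac\Lambda\delta Z(2\delta)\,\mathbb E\|x_1\|^2
\le216\Lambda k\kappa^2n^{-2\beta}\,\mathbb E\|x_1\|^2 .
$$

Take the least $k\ge1$ for which the last coefficient is at most $1/2$. Then $k=O_\tau(\log\kappa)$ and $n=O_\tau(\kappa^\tau)$. The condition on $\rho$ holds when $K\ge C_\tau(\lambda-1)\log^2\kappa$. Repeat the cycle $\lceil\log_2(1/\epsilon)\rceil$ times. ∎

## A.4 Smooth Strongly Convex Losses

In this subsection, inner products and norms include the expectation:
$$
\langle X,Y\rangle=\mathbb E[X^\top Y],\qquad\|X\|^2=\langle X,X\rangle,\qquad f(X)=\mathbb EF(X).
$$
All iterates are square integrable.

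A *block* is a run of consecutive steps $x_{i+1}=x_i-\eta_i(g_i+e_i)$, where $g_i=\nabla F(x_i)$. The noise $e_i$ is orthogonal to everything determined before step $i$, and $\|e_i\|^2\le\rho\|g_i\|^2$.

Put $\delta=1000\rho$. The hypothesis of Theorem 3.7 gives
$$
31\,\delta\kappa^{1/20}\le8\cdot10^{-4}. \tag{8}
$$
For a block that starts at $b$ and ends at $z$, define
$$
S=\sum_i\eta_i,\quad R=\sum_i\eta_i^2\|g_i\|^2,\quad N=\sum_i\eta_ie_i,\quad
\Gamma=2\sum_i\eta_i\big(f(x_i)-f(z)\big)-(1+\delta)R .
$$
Then $\|N\|^2\le\rho R$.

**Lemma A.7.** For every square-integrable random point $y$,
$$
\Gamma+(\delta-\rho)R+2S\big(f(z)-f(y)\big)\le\|b-y\|^2-\|z-y\|^2+2\langle N,y\rangle .
$$

*Proof.* By convexity and $\langle e_i,x_i\rangle=0$,
$$
2\eta_i\big(f(x_i)-f(y)\big)\le\|x_i-y\|^2-\|x_{i+1}-y\|^2+\eta_i^2\|g_i+e_i\|^2+2\eta_i\langle e_i,y\rangle .
$$
Use $\|g_i+e_i\|^2\le(1+\rho)\|g_i\|^2$ and sum over $i$. ∎

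**Lemma A.8.** Let $1/20<S\le\kappa$ and $D(S)=30\delta S^{1/20}$. From any starting point, the block $\mathsf C(S)$ satisfies
$$
\Gamma\ge(1-D(S))\,S^2\|\nabla F(z)\|^2 .
$$

*Proof.* We use induction on the depth of the recursion.

*A single step.* Let $S\le1/2$. A convex $1$-smooth function satisfies
$$
F(x)\ge F(y)+\nabla F(y)^\top(x-y)+\tfrac12|\nabla F(x)-\nabla F(y)|^2
$$
(Nesterov, 2018, Theorem 2.1.5). Write $g_0=\nabla F(b)$ and $g_1=\nabla F(z)$. Using $S\ge2S^2$ and $\langle g_0,e_0\rangle=0$, we obtain
$$
\begin{aligned}
2S\big(f(b)-f(z)\big)&\ge2S^2\langle g_1,g_0+e_0\rangle+2S^2\|g_1-g_0\|^2\\
&=S^2\big(\|g_0\|^2+\|g_1\|^2+\|g_1-g_0+e_0\|^2-\|e_0\|^2\big).
\end{aligned}
$$
Thus $\Gamma\ge S^2(\|g_1\|^2-(\delta+\rho)\|g_0\|^2)$. Smoothness gives
$$
\|g_1\|\ge\big(1-\tfrac12\sqrt{1+\rho}\big)\|g_0\|\ge\|g_0\|/3 .
$$
So $\Gamma\ge(1-10\delta)S^2\|g_1\|^2$, and $10\delta\le D(S)$.

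*Concatenation.* Let $S>1/2$, and put $h=0.08$ and $q=0.82$. Subscripts $1$ and $2$ refer to the two sub-blocks, so $D_1=D(0.1S)$ and $D_2=D(qS)$.

Let the first sub-block end at $a$. Put $G=S\nabla F(a)$, and let $\bar e$ be $S$ times the noise of the middle step. The second sub-block runs from $a-h(G+\bar e)$ to $z$. Define
$$
U=a-z,\qquad Y=U-0.9G,\qquad\Delta=S\big(f(a)-f(z)\big),
$$
$$
\Xi=h\bar e+N_2,\qquad\Gamma_2^+=\Gamma_2+(\delta-\rho)R_2 .
$$
The vectors $\bar e$ and $N_2$ are orthogonal to each other, to $a$ and to $G$. In particular, $\|\Xi\|^2\le\rho(h^2\|G\|^2+R_2)$.

The definition of $\Gamma$ and the induction hypothesis for the first sub-block give
$$
\begin{aligned}
\Gamma&=\Gamma_1+\Gamma_2+0.36\Delta-(1+\delta)h^2\|G\|^2\\
&\ge\Gamma_2+0.36\Delta+\big(0.01(1-D_1)-(1+\delta)h^2\big)\|G\|^2 .
\end{aligned} \tag{9}
$$
Apply Lemma A.7 to the second sub-block with $y=a$ and with $y=z$, and use convexity at $a$:
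$$
\begin{aligned}
0&\ge\Gamma_2^+-2q\Delta+\|U\|^2-h^2\|G\|^2-h^2\|\bar e\|^2,\\
0&\ge\Gamma_2^+-\|U-hG\|^2+2\langle\Xi,Y\rangle-h^2\|\bar e\|^2,\\
0&\ge\Delta-\langle G,U\rangle .
\end{aligned}
$$

Put
$$
m_1=\tfrac{410}{1681},\qquad m_2=\tfrac{409}{1681},\qquad
w=0.01(D_1+\delta),\qquad t=1.05w/q^2 .
$$
By (8), $w\le8\cdot10^{-6}$. Add the three right sides to the right side of (9), with multipliers $m_1$, $m_2-t$ and $0.04$. The terms in $\Delta$ cancel.

We have $1+m_1+m_2=q^{-2}$ and $U-hG=Y+qG$. Expanding both sides also verifies the identity
$$
(0.01-h^2)\|G\|^2+m_1\big(\|U\|^2-h^2\|G\|^2\big)-m_2\|U-hG\|^2-0.04\langle G,U\rangle=\frac{\|Y\|^2}{1681}.
$$
Therefore
$$
\begin{aligned}
\Gamma\ge{}&\Gamma_2+(m_1+m_2-t)\big(\Gamma_2^+-h^2\|\bar e\|^2\big)+\frac{\|Y\|^2}{1681}+t\|Y+qG\|^2\\
&+2(m_2-t)\langle\Xi,Y\rangle-(0.01D_1+\delta h^2)\|G\|^2 .
\end{aligned}
$$

Here $0.4\le m_1+m_2-t\le0.5$ and $0\le m_2-t\le1/4$. The cross term is thus at least $-\|Y\|^2/3362-211\|\Xi\|^2$. After substituting the bound on $\|\Xi\|^2$, the explicit terms in $R_2$ have total coefficient at least $0.4\cdot999\rho-211\rho\ge0$. Also $(\delta+211.5\rho)h^2\le0.01\delta$. It follows that
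$$
\Gamma\ge(q^{-2}-t)\Gamma_2+\frac{\|Y\|^2}{3362}+t\|Y+qG\|^2-w\|G\|^2 .
$$

The last three terms have a nonnegative sum, because
$$
q^2\|G\|^2\le1.05\|Y+qG\|^2+21\|Y\|^2,\qquad\frac{21w}{q^2}\le\frac1{3362}.
$$
The induction hypothesis for the second sub-block now gives
$$
\Gamma\ge(1-1.05w)(1-D_2)\,S^2\|\nabla F(z)\|^2 .
$$
Finally,
$$
\frac{D_2+1.05w}{D(S)}=0.82^{1/20}+0.0105\cdot0.1^{1/20}+\frac{0.0105}{30S^{1/20}}
\le0.99013+0.00936+0.00037<1 .
$$
This completes the induction. ∎

**Proof of Theorem 3.7.** For the cycle $\mathsf C(\kappa)$, Lemma A.8 gives $\Gamma\ge0$. Lemma A.7 with $y=x^*=0$ then gives
$$
2\kappa\big(f(z)-f(0)\big)+\|z\|^2\le\|b\|^2 .
$$
By strong convexity, $\|z\|^2\le\|b\|^2/2$.

Let $n(S)$ be one plus the length of $\mathsf C(S)$. For $1/20<S\le1/2$, we have $n(S)=2\le24S^{33/40}$. For larger $S$, we have $n(S)=n(0.1S)+n(0.82S)$. Since $0.1^{33/40}+0.82^{33/40}<0.999$, induction gives $n(\kappa)\le24\kappa^{33/40}$. The query bound follows from $33/40+1/20=7/8$. ∎

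**Proof of Corollary 3.8.** The estimator is unbiased and has second moment exactly $d\|\nabla F(x)\|^2$. So Theorems 3.6 and 3.7 apply with $\lambda=d$.

For $F(x)=\mu\|x\|^2/2$ and $K=1$, each step multiplies the mean squared error by exactly the factor (1). Lemma A.3 then shows that $\gtrsim d\kappa^{\gamma_1}\log(1/\epsilon)$ queries are needed. Finally, $\gamma_1>1/2$ for $d\ge2$, and $\gamma_1>7/8$ for $d\ge21$. ∎

## A.5 Linear Local Solvers

**Proof of Theorem 3.9.** Let $d=1$. A client has loss $\xi\mu x^2/2$, where $\xi=\pm\sqrt\lambda$ with probabilities $p_\pm=(1\pm\lambda^{-1/2})/2$. Then $\mathbb E\xi=1$ and $\mathbb E\xi^2=\lambda$.

A round with $E_s$ queries multiplies $x$ by $P_s(\xi\mu)$, where $P_s$ is a polynomial of degree at most $E_s$ with $P_s(0)=1$. Write $P_s(z)$ as a product of factors $1-he^{i\phi}z/\sqrt\lambda$ with $h>0$. The expected log-modulus of such a factor is
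$$
p_+\log|1-h\mu e^{i\phi}|+p_-\log|1+h\mu e^{i\phi}| .
$$
This expression is concave in $\cos\phi$, and $p_+>p_-$. It is therefore at least its value at $\phi=0$, which is $U(h\mu)$ for
$$
U(s)=p_+\log|1-s|+p_-\log(1+s).
$$

The function $U$ is negative on $(0,1)$ and increases from $-\infty$ to $\infty$ on $(1,\infty)$. By Lemma A.1(a), the integral $\int_0^\infty U(s)s^{-1-\gamma}ds$ is a positive multiple of $p_+\cos\pi\gamma+p_-$. This vanishes at $\gamma=\tilde\gamma$, so Lemma A.2 applies.

Take the density $\mu^{-1-\tilde\gamma}$ on $[1/\kappa,1]$, and add a uniform measure of mass $2$ on $[1/2,1]$. By Lemmas A.1(c) and A.2, the integral of $U(h\mu)$ against this measure is at least
$$
-2\log(1+h)-4+2\big(\log(1+h)-5\big)=-14 .
$$
The total mass is at least $0.29\kappa^{\tilde\gamma}$.

With $Q$ queries there are at most $Q$ factors in all. Hence some $\mu\in[1/\kappa,1]$ satisfies
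$$
\mathbb E\log|x_{\rm out}/x_{\rm in}|\ge-49\,Q\kappa^{-\tilde\gamma}.
$$
By Jensen's inequality, $\mathbb Ex_{\rm out}^2\ge x_{\rm in}^2\exp(-98\,Q\kappa^{-\tilde\gamma})$, which proves the theorem. ∎
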